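\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[Elementary solution of a non work-conserving GPS queue]{Elementary solution of a non work-conserving Generalized Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two queues with Poisson arrivals and exponential service times share a server under Generalized Processor Sharing (GPS), with weights $\phi_1,\phi_2\in(0,1)$ such that $\phi_1+\phi_2>1$. For a stable system, Guillemin obtained an integral formula for the generating function of the stationary probabilities on one axis, together with its meromorphic continuation to a slit plane. We give a short proof of this theorem under the same assumptions. A flow balance inequality shows that the generating function converges on the closed disk where it is needed. After addition of a constant, it has positive real part on that disk, and Cauchy's formula applied to its logarithm gives the result. The proof uses neither Riemann-Hilbert theory nor a Wiener-Hopf factorization. We also recover the probability that the system is empty.
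\end{abstract}

\maketitle

\section{Introduction}

In a Generalized Processor Sharing (GPS) system with two queues, queue $\#i$ is served at full speed when it is the only busy queue, and at a fraction $\phi_i\in(0,1)$ of that speed when both are busy. The system is work-conserving if $\phi_1+\phi_2=1$; see \cite{GP} for that case. Here we take $\phi_1+\phi_2>1$, with Poisson arrivals and exponential service times. This is an instance of the coupled processors model of Fayolle and Iasnogorodski \cite{FI}.

Suppose that the system is stable, and let $P(x,y)=\E(x^{N_1}y^{N_2})$ be the generating function of the stationary numbers of jobs. The balance equations determine it from $P(x,0)$ and $P(0,y)$, which play symmetric roles. The main theorem of Guillemin \cite[Theorem~1]{G} gives $P(0,y)$ in terms of an integral over a real segment, and shows that it is meromorphic in the plane cut along another segment. Our purpose is to give a simpler proof of that result, which is Theorem~\ref{main} below.

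Two methods are available for such systems. The first goes back to \cite{FI} and is developed in \cite{FIM}. One continues the unknown function analytically up to a circle $C$, poses a Riemann-Hilbert problem on $C$, computes its index, and applies the general solution of such problems. In \cite{G}, the continuation uses the mapping properties of the zeros of the kernel, the coefficient of the problem is found with resultants, and the index comes from a case analysis of the roots of a quadratic polynomial.

The second method is due to Cohen and Boxma \cite[Chapter~III.3]{CB}, and its most compact form known to us is that of Boxma and Ivanovs \cite{BI}. It treats workloads and allows much more general input. It relies on the Wiener-Hopf factorization of two auxiliary processes, and on Liouville's theorem together with bounds on the factors. The answer is expressed through these factors on half-planes. To reach Theorem~\ref{main}, one would still have to evaluate and continue them.

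The proof given here rests on two observations. First, a busy queue $\#2$ is never served at a speed below $\phi_2$. The resulting standard tail bound shows that the power series $P(0,y)$ already converges on $C$, so that no continuation is needed to get there. Second, on $C$ the balance equations reduce to
\begin{equation}
\label{idea}
B(y)=A(x)\,\frac{L_1(x,y)}{L_2(x,y)},
\end{equation}
where $A$ and $B$ are $P(x,0)$ and $P(0,y)$ plus positive constants, $L_1$ and $L_2$ are affine, and $x$ is a \emph{real} number in $(0,1]$. Hence $A(x)>0$. Moreover, stability places $L_1$ and $L_2$ in the same quadrant of the right half-plane. It follows that $\Re B>0$ on $C$, and therefore inside $C$. Thus $\log B$ is analytic there, its imaginary part on $C$ is read off from \eqref{idea}, and Cauchy's formula gives its value. There is no index to compute and no factorization to perform. Since we work with the stationary distribution throughout, no uniqueness theorem is needed either.

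Several ingredients are borrowed. The circle $C$ comes from \cite{FI}, and the additive constants are those used in \cite{G}. Relation~\eqref{idea} is the queue length analogue of \cite[Equation~(16)]{BI}, which follows \cite{CB} and is used there on a different contour. The form $L_1$ also occurs in the proof of \cite[Proposition~2]{G}, and the index in \cite[Lemma~2]{G} is obtained by confining a curve to a half-plane. Our contribution is to combine the tail bound with the positivity of $\Re B$. The only complex analysis then required consists of the minimum principle, Cauchy's formula and Morera's theorem.

Section~\ref{model} presents the model, the functional equation and its kernel. Section~\ref{circle} proves \eqref{idea} and the positivity of $\Re B$. The theorem and the empty system probability are obtained in Section~\ref{solution}, and Section~\ref{conclusion} concludes.

\section{The model and preliminary results}
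\label{model}

\subsection{Stability}

Let $\lambda_i,\mu_i>0$, $\phi_i\in(0,1)$ and $\rho_i=\lambda_i/\mu_i$ for $i=1,2$. Jobs enter queue $\#i$ at rate $\lambda_i$ and leave it at rate $\sigma_i\mu_i$. Here $\sigma_i=0$ if queue $\#i$ is empty, $\sigma_i=1$ if it is the only busy queue, and $\sigma_i=\phi_i$ if both queues are busy. As in \cite{G}, we assume throughout that
$$
\delta:=\phi_1+\phi_2-1=\phi_1\phi_2-(1-\phi_1)(1-\phi_2)>0
$$
and that
\begin{equation}
\label{stab}
\rho_1+\frac{1-\phi_1}{\phi_2}\rho_2<1,\qquad \frac{1-\phi_2}{\phi_1}\rho_1+\rho_2<1.
\end{equation}
Put $a=a(x)=\phi_1-\rho_1x$, $b=b(y)=\phi_2-\rho_2y$ and
$$
L_1(x,y)=\phi_2\,a+(1-\phi_1)\,b,\qquad L_2(x,y)=(1-\phi_2)\,a+\phi_1\,b.
$$
Condition~\eqref{stab} says exactly that $L_1(1,1)>0$ and $L_2(1,1)>0$.

Positive recurrence under \eqref{stab} is known, and can be checked with a quadratic Lyapunov function in the manner of \cite{F}. In state $(n_1,n_2)$, set $w_i=n_i/\mu_i$. The function $\frac{\phi_2}{2(1-\phi_1)}w_1^2+w_1w_2+\frac{\phi_1}{2(1-\phi_2)}w_2^2$ has drift
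$$
-\frac{L_1(1,1)}{1-\phi_1}w_1-\frac{L_2(1,1)}{1-\phi_2}w_2+O(1),
$$
so Foster's criterion applies. Let $(N_1,N_2)$ have the stationary distribution and let $P(x,y)=\E(x^{N_1}y^{N_2})$. By irreducibility, $P(0,0)>0$.

\subsection{Functional equation}

Set $r=\sqrt{\phi_2/\rho_2}$. Let $D$ be the open disk $|y|<r$ and $C$ its boundary, oriented counterclockwise.

\begin{lemma}
\label{tail}
We have $\E(r^{N_2})<\infty$.
\end{lemma}

\begin{proof}
Only the case $r>1$ needs an argument. Equating the flows between $\{N_2\le n\}$ and its complement gives
$$
\lambda_2\PP(N_2=n)\ \ge\ \phi_2\mu_2\PP(N_2=n+1).
$$
Hence $\PP(N_2=n)\le r^{-2n}$.
\end{proof}

Define
$$
A(x)=P(x,0)+\frac{1-\phi_2}{\delta}P(0,0),\qquad B(y)=P(0,y)+\frac{1-\phi_1}{\delta}P(0,0).
$$
By Lemma~\ref{tail}, the function $B$ is analytic in $D$ and continuous on $\overline D$. Also $B(\bar y)=\overline{B(y)}$ and $B(0)=\phi_2P(0,0)/\delta$, while $A>0$ on $[0,1]$.

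Let $0<|x|\le1$ and $0<|y|\le\max(1,r)$, and write $u=\mu_1(1-1/x)$ and $v=\mu_2(1-1/y)$. We sum the balance equations against $x^{n_1}y^{n_2}$. The sums converge absolutely by Lemma~\ref{tail}, since the rates are bounded. This gives
$$
\E\Big(x^{N_1}y^{N_2}\big[u(\sigma_1-\rho_1x)+v(\sigma_2-\rho_2y)\big]\Big)=0.
$$
From the definition of $\sigma_1$,
\begin{align*}
\E(\sigma_1x^{N_1}y^{N_2})&=\phi_1\big(P(x,y)-P(0,y)\big)+(1-\phi_1)\big(P(x,0)-P(0,0)\big)\\
&=\phi_1P(x,y)-\phi_1B(y)+(1-\phi_1)A(x),
\end{align*}
and a symmetric identity holds for $\sigma_2$. Therefore
\begin{multline}
\label{fund}
(ua+vb)P(x,y)\\ =u\big[\phi_1B(y)-(1-\phi_1)A(x)\big]+v\big[\phi_2A(x)-(1-\phi_2)B(y)\big].
\end{multline}

\subsection{Zeros of the kernel}

For $i=1,2$, let
$$
J_i(z)=\mu_i\Big(\frac1z-1\Big)(\phi_i-\rho_iz)=\lambda_iz+\frac{\phi_i\mu_i}{z}-\lambda_i-\phi_i\mu_i
$$
and $m_i=\min(1,\phi_i/\rho_i)$. The product form shows that $J_i$ is a decreasing bijection from $(0,m_i]$ onto $[0,\infty)$. The kernel is the polynomial
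\begin{align*}
h_1(x,y)&=xy(ua+vb)=-xy\big(J_1(x)+J_2(y)\big)\\
&=-\big(\lambda_2xy^2+q(x)y+\phi_2\mu_2x\big),
\end{align*}
where $q(x)=\lambda_1x^2-(\lambda_1+\lambda_2+\phi_1\mu_1+\phi_2\mu_2)x+\phi_1\mu_1$. Its discriminant with respect to $y$ is $\Delta_1(x)=q(x)^2-4\lambda_2\phi_2\mu_2x^2$.

For $y\neq0$, the two roots of $h_1(\cdot,y)$ have product $\phi_1/\rho_1$. They have equal moduli if and only if they lie on the circle $|x|^2=\phi_1/\rho_1$, that is, if and only if
$$
J_2(y)\in\Big[\big(\sqrt{\lambda_1}-\sqrt{\phi_1\mu_1}\big)^2,\ \big(\sqrt{\lambda_1}+\sqrt{\phi_1\mu_1}\big)^2\Big].
$$
As $J_2$ has degree two and $J_2(r^2/y)=J_2(y)$, these values of $y$ form a segment $[y_1,y_2]\subset(0,m_2]$ and its image $[y_3,y_4]$ under $y\mapsto r^2/y$. In particular $y_2\le r\le y_3$ and $y_3\ge1$. On
$$
\Omega=\C\setminus([y_1,y_2]\cup[y_3,y_4]),
$$
the root of smaller modulus is simple. It defines an analytic function $X^*(y)$, with $X^*(0)=0$. This is the branch denoted by $X^*$ in \cite{G}.

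\section{The boundary relation on the circle}
\label{circle}

\subsection{Positivity}

For $y\in C$ we have $r^2/y=\bar y$, so that $J_2(y)=-\lambda_2|1-y|^2$. The equation $h_1(x,y)=0$ then reads
\begin{equation}
\label{onC}
J_1(x)=\lambda_2|1-y|^2,
\end{equation}
and it has exactly one solution $x$ in $(0,m_1]$.

\begin{lemma}
\label{forms}
Let $y\in C$ and let $x\in(0,m_1]$ solve \eqref{onC}. Then $\Re L_j(x,y)>0$ for $j=1,2$. Moreover $a(x)>0$, $y\in\Omega$ and $x=X^*(y)$.
\end{lemma}

\begin{proof}
We have $\Re L_j(x,y)\ge L_j(x,r)$. If $r\le1$, this is at least $L_j(1,1)>0$. If $r>1$, it is positive because $a(x)\ge0$ and $b(r)=\rho_2r(r-1)>0$.

If $a(x)=0$, then \eqref{onC} forces $y=1=r$. This gives $b(y)=0$ and $L_j(x,y)=0$, a contradiction. So $a(x)>0$, whence $x^2\le x<\phi_1/\rho_1$, and $x$ is the root of strictly smaller modulus.
\end{proof}

The next statement is the heart of the proof.

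\begin{proposition}
\label{positive}
Relation~\eqref{idea} holds for $y\in C$ and $x=X^*(y)$. Furthermore, $\Re B>0$ on $\overline D$.
\end{proposition}

\begin{proof}
Since $0<x\le1$, Equation~\eqref{fund} applies at $(x,y)$. The pair $(u,v)$ thus solves the linear system
$$
ua+vb=0,\qquad u\big[\phi_1B-(1-\phi_1)A\big]+v\big[\phi_2A-(1-\phi_2)B\big]=0,
$$
whose determinant is $L_1A-L_2B$. If $y\ne1$, then $v\neq0$ and the determinant vanishes. By continuity it vanishes on all of $C$, which proves \eqref{idea}.

As $A(x)>0$, the number $B(y)$ is a positive multiple of $L_1\overline{L_2}$. Because $x$ is real,
$$
\Re\big(L_1\overline{L_2}\big)=\Re L_1\,\Re L_2+\phi_1(1-\phi_1)(\Im b)^2>0.
$$
So the harmonic function $\Re B$ is positive on $C$, and hence on $\overline D$ by the minimum principle.
\end{proof}

\subsection{Explicit boundary values}

We now know that $\arg B=\arg(L_1/L_2)$ on $C$. This subsection only rewrites that fact in the notation of \cite{G}.

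By \eqref{onC}, when $y$ runs along the upper half of $C$ from $r$ to $-r$, the point $x=X^*(y)$ decreases from $x_2:=X^*(r)$ to $x_1:=X^*(-r)$. These endpoints are the two smallest roots of $\Delta_1$. The inverse map is
$$
Y(x)=\frac{-q(x)+i\sqrt{-\Delta_1(x)}}{2\lambda_2x},\qquad x\in[x_1,x_2].
$$
Define
\begin{align}
R_Y(x)&=(1-\phi_1)(1-\phi_2)\lambda_2\mu_1x\notag\\
&\qquad-\big(\phi_1\mu_1-(1-\phi_2)\lambda_1x\big)\big(\phi_2\mu_2x+(1-\phi_1)\mu_1(1-x)\big),\label{defR}\\
\Theta_Y(x)&=\arctan\frac{\delta\mu_1\sqrt{-\Delta_1(x)}}{\delta\mu_1q(x)-2R_Y(x)},\label{defTheta}\\
\alpha_Y(y)&=\frac{\delta\mu_1\phi_2\mu_2X^*(y)+yR_Y(X^*(y))}{y\big(\delta\lambda_2\mu_1X^*(y)\,y+R_Y(X^*(y))\big)}.\label{defalpha}
\end{align}
These are the functions with the same names in \cite{G}, where $R_Y$ is expanded in powers of $x$ and where $\Delta_1$ is written $D_1$ in the definition of $\Theta_Y$.

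\begin{lemma}
\label{explicit}
For $x\in[x_1,x_2]$, the denominator in \eqref{defTheta} is positive and the principal argument of $B(Y(x))$ is $\Theta_Y(x)$. The function $\alpha_Y$ is meromorphic in $\Omega$, has no pole on $C$, and satisfies
\begin{equation}
\label{reflect}
B(y)=\alpha_Y(y)\,B(r^2/y),\qquad y\in C.
\end{equation}
\end{lemma}

\begin{proof}
Let $y\in C$ and $x=X^*(y)$. Expanding the product gives
$$
L_1\overline{L_2}=\phi_2(1-\phi_2)a^2+\phi_1(1-\phi_1)|b|^2+(1-\phi_1)(1-\phi_2)a(b+\bar b)+\delta a\bar b.
$$
Since $b=\rho_2y(\bar y-1)$, Equation~\eqref{onC} yields
$$
\mu_2|b|^2=\phi_2J_1(x),\qquad \mu_2(b+\bar b)=\phi_2\mu_2-\lambda_2+J_1(x).
$$
We substitute these values and use $xJ_1(x)=\mu_1(1-x)a$ to get
\begin{align*}
\frac{\mu_2x}{a}L_1\overline{L_2}&=\big(\phi_1\phi_2+(1-\phi_2)a\big)\big(\phi_2\mu_2x+(1-\phi_1)\mu_1(1-x)\big)\\
&\qquad-(1-\phi_1)(1-\phi_2)\lambda_2x-\delta\lambda_2x\bar y.
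\end{align*}
By \eqref{defR}, the right-hand side is $W/\mu_1$, where $W=-R_Y(x)-\delta\lambda_2\mu_1x\bar y$. Proposition~\ref{positive} now shows that $B(y)$ is a positive multiple of $W$ and that $\Re W>0$.

For $y=Y(x)$ we have $2W=\delta\mu_1q(x)-2R_Y(x)+i\delta\mu_1\sqrt{-\Delta_1(x)}$, which proves the first assertion. For $y\in C$, the numerator and denominator in \eqref{defalpha} are $-yW$ and $-y\overline W\neq0$. Hence $\alpha_Y$ is meromorphic in the connected set $\Omega$, and on $C$ it equals $W/\overline W=B(y)/B(\bar y)$.
\end{proof}

\section{Computation of the generating function}
\label{solution}

For $x\in[x_1,x_2]$, both zeros of $h_1(x,\cdot)$ lie on $C$. For $y\notin C$ we may therefore set
\begin{equation}
\label{defphi}
\varphi_Y(y)=\exp\left(\frac y\pi\int_{x_1}^{x_2}\frac{(\lambda_1x^2-\phi_1\mu_1)\Theta_Y(x)}{x\,h_1(x,y)}\,dx\right).
\end{equation}
The following lemma is a form of the classical Schwarz formula, which recovers an analytic function from its imaginary part on a circle. We derive it directly.

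\begin{lemma}
\label{cauchy}
We have $B(0)\varphi_Y(y)=B(y)$ for $|y|<r$, and $B(0)\varphi_Y(y)=B(r^2/y)$ for $|y|>r$.
\end{lemma}

\begin{proof}
By Proposition~\ref{positive}, the principal logarithm $f=\log(B/B(0))$ is analytic in $D$ and continuous on $\overline D$. It satisfies $f(0)=0$ and $f(\bar z)=\overline{f(z)}$.

The case $y=0$ is trivial. Otherwise, let $\eta$ be the one of the two points $y$ and $r^2/y$ that lies in $D$. From $J_2(z)-J_2(y)=\lambda_2(z-y)(z-r^2/y)/z$ we get
$$
\frac{J_2'(z)}{J_2(z)-J_2(y)}=\frac1{z-y}+\frac1{z-r^2/y}-\frac1z,
$$
so Cauchy's formula gives
$$
f(\eta)=\frac1{2\pi i}\int_Cf(z)\,\frac{J_2'(z)\,dz}{J_2(z)-J_2(y)}.
$$
On each half of $C$ we take $x=X^*(z)$ as the variable, so that $J_2(z)=-J_1(x)$. On the upper half, $z=Y(x)$ and $x$ goes from $x_2$ to $x_1$. On the lower half, $z=\overline{Y(x)}$ and $x$ goes back from $x_1$ to $x_2$. By Lemma~\ref{explicit}, $f(Y(x))-f(\overline{Y(x)})=2i\Theta_Y(x)$. Hence
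$$
f(\eta)=-\frac1\pi\int_{x_1}^{x_2}\frac{\Theta_Y(x)J_1'(x)}{J_1(x)+J_2(y)}\,dx.
$$
Since $J_1'(x)=(\lambda_1x^2-\phi_1\mu_1)/x^2$ and $J_1(x)+J_2(y)=-h_1(x,y)/(xy)$, this is the exponent in \eqref{defphi}.
\end{proof}

On $C$, where the integral in \eqref{defphi} is singular, we define $\varphi_Y(y)$ as the limit from outside. By Lemma~\ref{cauchy}, this limit exists and equals $B(r^2/y)/B(0)$. We can now prove \cite[Theorem~1]{G}.

\begin{theorem}
\label{main}
Let $\phi_1,\phi_2\in(0,1)$ with $\phi_1+\phi_2>1$, and assume \eqref{stab}. Then $P(0,y)$ extends to a meromorphic function in $\C\setminus[y_3,y_4]$, given by
\begin{equation}
\label{result}
P(0,y)=\frac{P(0,0)}{\phi_1+\phi_2-1}\times
\begin{cases}
\phi_2\,\varphi_Y(y)-(1-\phi_1), & |y|<\sqrt{\phi_2/\rho_2},\\[4pt]
\phi_2\,\alpha_Y(y)\varphi_Y(y)-(1-\phi_1), & |y|\ge\sqrt{\phi_2/\rho_2},
\end{cases}
\end{equation}
with $\alpha_Y$ and $\varphi_Y$ as in \eqref{defalpha} and \eqref{defphi}.
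\end{theorem}

\begin{proof}
Extend $B$ by setting $B(y)=\alpha_Y(y)B(r^2/y)$ for $|y|>r$, $y\notin[y_3,y_4]$. By Lemma~\ref{explicit}, the extended function is meromorphic off $C$ and continuous in a neighborhood of $C$. Morera's theorem shows that it is analytic across $C$, so it is meromorphic in $\C\setminus[y_3,y_4]$. Since $y_3\ge1$, it agrees with the original power series on the whole open unit disk, even when $r<1$.

By Lemma~\ref{cauchy}, this function equals $B(0)\varphi_Y$ in $D$ and $B(0)\alpha_Y\varphi_Y$ elsewhere. Formula~\eqref{result} follows from $B(0)=\phi_2P(0,0)/\delta$ and $P(0,y)=B(y)-(1-\phi_1)P(0,0)/\delta$.
\end{proof}

The remaining constant, found in \cite[Corollary~1]{G}, comes from normalization.

\begin{corollary}
Under the assumptions of Theorem~\ref{main},
$$
P(0,0)=\frac{L_1(1,1)}{\phi_2\,\varphi_Y(1)}\quad\text{if }\phi_2>\rho_2,\qquad
P(0,0)=\frac{L_2(1,1)}{(1-\phi_2)\,\varphi_Y(1)}\quad\text{if }\phi_2\le\rho_2.
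$$
\end{corollary}

\begin{proof}
Put $y=1$ in \eqref{fund} and cancel $u$; then put $x=1$ and cancel $v$. Using continuity at $1$, we find for $x,y\in(0,1]$
\begin{align*}
a(x)P(x,1)&=\phi_1B(1)-(1-\phi_1)A(x),\\
b(y)P(1,y)&=\phi_2A(1)-(1-\phi_2)B(y).
\end{align*}
At $x=y=1$, these equations give $\delta B(1)=L_1(1,1)$ and $\delta A(1)=L_2(1,1)$. If $r>1$, then $B(0)\varphi_Y(1)=B(1)$. If $r\le1$, then $B(0)\varphi_Y(1)=B(r^2)$, and this equals $\phi_2A(1)/(1-\phi_2)$ because $b(r^2)=0$. In both cases we conclude with $\delta B(0)=\phi_2P(0,0)$.
\end{proof}

Exchanging the two queues gives $P(x,0)$, and \eqref{fund} then gives $P(x,y)$.

\section{Conclusion}
\label{conclusion}

For a stable GPS system with $\phi_1+\phi_2>1$, two facts about the stationary distribution replace the theory of boundary value problems. The flow balance inequality makes the generating function converge on the circle $C$, and the positivity of the probabilities fixes the argument of $B$ there. The same proof covers the cases $\rho_2<\phi_2$, $\rho_2=\phi_2$ and $\rho_2>\phi_2$. We have not revisited the tail asymptotics of \cite[Section~5]{G}, which are derived there from Theorem~\ref{main}.

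\end{document}
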